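\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Law}{Law}

\begin{document}
\title{Prokhorov's theorem and non-anticipating optimal strategies in an illiquid market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Chau and R\'asonyi asserts that an investor with cumulative prospect theory
preferences, facing superlinear trading costs, has an optimal strategy adapted to the market
filtration enlarged by one independent random variable. We show by an explicit example that
this is false as stated. It becomes true when strategies are only required not to anticipate
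the independent increments of the driving process, the probability distortions being
nondecreasing. For this corrected theorem we give a short proof, based on Prokhorov's theorem,
under weaker growth and integrability conditions than the original ones. We recover the original
conclusion when the driving process is compound Poisson.
\end{abstract}

Keywords: Non-concave utility, probability distortion, illiquidity, weak convergence,
Tsirelson's equation.

\section{Introduction}

For a risk-averse investor, an optimal portfolio can usually be obtained by averaging nearly
optimal ones. Guasoni and R\'asonyi \cite{gr} did so in continuous time, with costs that are
superlinear in the speed of trading. Under cumulative prospect theory (CPT), see \cite{tk},
utility is not concave and probabilities are distorted, so averaging may lower the objective.

Chau and R\'asonyi \cite{cr} studied CPT investors in the market of \cite{gr} through convergence
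in law. Their main result (Theorem 4.5, numbering the arXiv text by sections) asserts the existence
of an optimizer adapted to $\mathcal{F}_t\vee\sigma(U)$. Here $(\mathcal{F}_t)$ is generated by a
c\`adl\`ag process $Y$ with independent increments, and $U$ is an independent uniform variable.
The argument combines Jakubowski's representation theorem for non-metrizable spaces, a theorem of
Barlow, \'Emery, Knight, Song and Yor, Koml\'os's theorem and two moment estimates from earlier papers.

Our aim is a simpler proof. The statement has to be corrected first, because
\emph{it is false as printed}. Theorem \ref{counter} gives a model that satisfies all its hypotheses
and has no optimizer. The costs are quadratic, there is no distortion, and $Y$ jumps at fixed dates
accumulating at $0$. Remark \ref{gap} locates the faulty step in \cite{cr}.

The correction concerns the class of strategies: we ask that the past of the market and of the
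portfolio be independent of the future increments of $Y$. Theorem \ref{main} provides an optimizer
in this larger class. It is a function of $(Y,U)$ on the given probability space, and it is at least
as good as every strategy admitted in \cite{cr}. We take the distortions to be nondecreasing, which
\cite{cr} uses without listing it. We keep the integrability condition on gains, while on losses we
only need an unbounded disutility and a distortion that is positive away from $0$. The moment
conditions of \cite{cr} on prices and on the benchmark are dropped. For compound Poisson $Y$ we also
obtain the conclusion as printed, see Corollary \ref{poisson}. We do not decide whether the
printed conclusion holds for Brownian $Y$.

Three things make the proof short. Positions, unlike trading rates in the weak topology, lie in a
Polish space. Terminal wealth is an upper semicontinuous function of price and position, so neither
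an almost sure representation nor convex combinations are needed. Finally, tightness follows from
a pathwise inequality, with no moment estimate.

The scheme is the direct method of the calculus of variations in the form long used in stochastic
control, see \cite{enj}. Our non-anticipation condition is the compatibility of \cite{kurtz}; for
its stability under weak limits see \cite{bl,jl}. For proportional transaction costs, tightness of
cumulative trades in the Meyer--Zheng topology is used in \cite{bdd,ks}, and behavioural objectives
with singular controls are treated in \cite{cr2,sid}. We take the market bound from \cite{gr}, the
use of Fatou's lemma for CPT functionals from \cite{car,cr}, and the return to the original space by
means of $U$ from \cite{cr}. It is known that in continuous time a compatible law need not be a
mixture of adapted ones \cite{bl}. Our counterexample produces this phenomenon inside the investment
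problem: optimality forces a discrete form of Tsirelson's equation \cite{ts,yy}.

Section \ref{tools} contains the two tools of the existence proof and Section \ref{market} describes
the market. The corrected theorem is proved in Section \ref{opt}, with no use of later material.
Section \ref{initial} deals with the original formulation, using the lemmas of Section \ref{aux}.

\section{A compactness lemma}\label{tools}

Besides Prokhorov's theorem and the portmanteau theorem \cite{billingsley}, we use the textbook
fact that a conditional law can be sampled with a uniform variable \cite[Theorem 6.10]{k}.

\begin{theorem}\label{transfer}
Let $(\tilde\xi,\tilde\eta)$ be a random element of a product of two Polish spaces. On a possibly
different probability space, let $\xi$ have the law of $\tilde\xi$ and let $U$ be uniform on $[0,1]$
and independent of $\xi$. Then $\Law(\xi,f(\xi,U))=\Law(\tilde\xi,\tilde\eta)$ for some measurable $f$.
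\hfill$\Box$
\end{theorem}

Let $\mathcal{D}$ be the Polish space of real c\`adl\`ag functions on $[0,1]$ with Skorohod's
topology. A convergent sequence in $\mathcal{D}$ is uniformly bounded and converges almost
everywhere, see \cite[Section 12]{billingsley}. Fix $\alpha>1$ and a continuous
$H:\mathbb{R}\to\mathbb{R}$. Write $\|\cdot\|_\alpha$ for the norm of $L^\alpha[0,1]$. Let $K$ be the set
of $(x,r)\in C[0,1]\times\mathbb{R}_+$ such that $x$ is absolutely continuous, $x(0)=x(1)=0$ and
$\|\dot x\|_\alpha\le r$.

\begin{lemma}\label{compact}
The sets $K\cap\{r\le R\}$ are compact; in particular, $K$ is closed and hence Polish. The function
$$
(s,x,r)\mapsto\Phi(s,x):=-\int_0^1 s(t)\dot x(t)\,dt-\int_0^1|H(s(t))|\,|\dot x(t)|^\alpha\,dt
$$
is upper semicontinuous on $\mathcal{D}\times K$.
\end{lemma}
\begin{proof}
Let $(x_n,r_n)\in K$ and $r_n\to r$. Along a subsequence, $\dot x_n$ converges weakly in $L^\alpha$ to
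some $\psi$ with $\|\psi\|_\alpha\le r$. Then $x_n\to\int_0^\cdot\psi$ pointwise, and also uniformly,
since $|x_n(t)-x_n(t')|\le r_n|t-t'|^{1-1/\alpha}$. This proves compactness. It also shows that
$(x_n,r_n)\to(x,r)$ in $K$ implies $\dot x_n\to\dot x$ weakly.

If, in addition, $g_n\to g$ boundedly and a.e., then $g_nq\to gq$ in $L^{\alpha/(\alpha-1)}$ for every
$q$ in that space, so $g_n\dot x_n\to g\dot x$ weakly in $L^\alpha$. Now let $s_n\to s$ in
$\mathcal{D}$. The choice $g_n=s_n$ shows that the first integral is continuous. The choice
$g_n=|H(s_n)|^{1/\alpha}$ shows that the second one is lower semicontinuous, because the norm is
weakly lower semicontinuous.
\end{proof}

\section{The illiquid market}\label{market}

The model is that of \cite{cr}. Let $(\Omega,\mathcal{F},(\mathcal{F}_t)_{t\in[0,1]},P)$ satisfy the
usual conditions, with $\mathcal{F}_0$ trivial. The interest rate is zero and the risky asset has a
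real-valued, adapted, c\`adl\`ag price $S$.

\begin{assumption}\label{info}
$(\mathcal{F}_t)$ is the completed natural filtration of an $\mathbb{R}^m$-valued c\`adl\`ag process $Y$
with independent increments. The space carries a variable $U$, uniform on $[0,1]$ and independent of
$\mathcal{F}_1$.
\end{assumption}

\begin{assumption}\label{friction}
Trading at rate $x$ costs $H(S_t)|x|^\alpha$ per unit of time, where $\alpha>1$, $H$ is continuous and
$h:=\inf_{t\in[0,1]}H(S_t)>0$ a.s.
\end{assumption}

A \emph{trading rate} is a jointly measurable process $\phi$ with $\int_0^1|\phi_t|\,dt<\infty$ a.s.
Starting from zero holdings, it leads to the position and the terminal cash
$$
\varphi_t:=\int_0^t\phi_u\,du,\qquad
X_1(\phi):=-\int_0^1S_t\phi_t\,dt-\int_0^1H(S_t)|\phi_t|^\alpha\,dt\in[-\infty,\infty).
$$
Maximizing under the integral sign gives the market bound of \cite{gr},
\begin{equation}\label{bound}
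X_1(\phi)\le B:=\int_0^1\sup_{x\in\mathbb{R}}\big(-S_tx-H(S_t)|x|^\alpha\big)\,dt.
\end{equation}
Conversely, an absolutely continuous process $\varphi$ with $\varphi_0=0$ is the position of the rate
\begin{equation}\label{rate}
\phi_t:=\lim_{k\to\infty}k\big(\varphi_t-\varphi_{(t-1/k)\vee0}\big),
\end{equation}
set to $0$ where there is no finite limit. This rate is progressively measurable for any filtration
to which $\varphi$ is adapted.

\begin{definition}
Let $\mathcal{A}$ be the set of trading rates that are progressively measurable for
$\mathcal{G}_t:=\mathcal{F}_t\vee\sigma(U)$. Let $\mathcal{N}$ be the set of \emph{non-anticipating}
trading rates, that is, those for which
\begin{equation}\label{na}
(Y_s,\varphi_s)_{s\le t}\ \mbox{ is independent of }\ (Y_u-Y_t)_{u\ge t},\qquad t\in[0,1].
\end{equation}
\end{definition}

The class used in \cite{cr} is $\mathcal{A}$. Since the increments of $Y$ after $t$ are independent of
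$\mathcal{G}_t$, we have $\mathcal{A}\subset\mathcal{N}$. Informally, an investor in $\mathcal{A}$
randomizes once, at time $0$, while an investor in $\mathcal{N}$ may use any information that says
nothing about the future increments.

\section{Existence of optimal investments}\label{opt}

Let $u_\pm:\mathbb{R}_+\to\mathbb{R}_+$ and $w_\pm:[0,1]\to[0,1]$ be continuous and nondecreasing, with
$u_\pm(0)=w_\pm(0)=0$ and $w_\pm(1)=1$. (Monotonicity of $w_\pm$ is customary in CPT. The proof in
\cite{cr} uses it whenever a larger payoff is given a larger value.) Put $u_-(\infty):=\sup u_-$ and
$$
V_\pm(X):=\int_0^\infty w_\pm\big(P(u_\pm(X)\ge y)\big)\,dy\quad(X\ge0),\qquad
V(Z):=V_+(Z^+)-V_-(Z^-),
$$
the latter when $V_-(Z^-)<\infty$. The benchmark $W$ is a real $\mathcal{F}_1$-measurable variable.
The admissible classes are
$$
\mathcal{N}':=\{\phi\in\mathcal{N}:\ \varphi_1=0,\ V_-([X_1(\phi)-W]^-)<\infty\},\qquad
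\mathcal{A}':=\mathcal{A}\cap\mathcal{N}'.
$$

\begin{assumption}\label{pref}
$V_+([B-W]^+)<\infty$, $u_-$ is unbounded, and $w_-(p)>0$ for $p>0$.
\end{assumption}

Theorem 4.5 of \cite{cr} asserts that $V(X_1(\phi)-W)$ attains its supremum over $\mathcal{A}'$
whenever $\mathcal{A}'\ne\emptyset$. Its hypotheses are Assumptions \ref{info}, \ref{friction},
\ref{pref} together with
\begin{equation}\label{extra}
\begin{gathered}
EW^+<\infty,\qquad u_-(x)\ge c_1x^{\delta_1}-c_2,\qquad w_-(p)\ge c_3p^{\delta_2},\\
E\int_0^1H(S_t)^{\beta/(\beta-\alpha)}(1+|S_t|)^{\beta\alpha/(\alpha-\beta)}\,dt<\infty,
\end{gathered}
\end{equation}
for some $c_1,c_2,c_3>0$, $0<\delta_2<\delta_1$ and $1<\beta<\alpha$. Here is the corrected statement,
which does not need \eqref{extra}.

\begin{theorem}\label{main}
Let Assumptions \ref{info}, \ref{friction} and \ref{pref} hold, with $w_\pm$ nondecreasing. If
$\mathcal{N}'\neq\emptyset$, in particular if $\mathcal{A}'\neq\emptyset$, then there is a
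$\mathcal{G}_1\otimes\mathcal{B}([0,1])$-measurable $\phi^\dagger\in\mathcal{N}'$ such that
$$
V(X_1(\phi^\dagger)-W)=\sup_{\phi\in\mathcal{N}'}V(X_1(\phi)-W)\ \ge\ \sup_{\phi\in\mathcal{A}'}V(X_1(\phi)-W).
$$
\end{theorem}
\begin{proof}
We show that the positions of a maximizing sequence are tight, realize a limit law on $\Omega$, and
check that the limit is non-anticipating and optimal.

Take a maximizing sequence $\phi^n\in\mathcal{N}'$, with positions $\varphi^n$. Put
$Z_n:=X_1(\phi^n)-W$ and $r_n:=\|\phi^n\|_\alpha$.

\emph{Tightness.} By \eqref{bound}, $V_+(Z_n^+)\le V_+([B-W]^+)<\infty$. As $V(Z_n)$ is bounded below,
$C:=\sup_nV_-(Z_n^-)<\infty$. Restricting the integral that defines $V_-$ to $y\le u_-(a)$ gives
$$
u_-(a)\,w_-\big(P(Z_n\le-a)\big)\le C,\qquad a>0.
$$
By Assumption \ref{pref}, $\sup_nP(Z_n\le-a)\to0$ as $a\to\infty$. In particular, $Z_n$ and $r_n$ are
a.s.\ finite. On $\{r_n\ge R\}$, H\"older's inequality yields
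$$
Z_n\le\Lambda_R:=\sup_{r\ge R}\Big(r\sup_t|S_t|-hr^\alpha\Big)-W,
$$
and $\Lambda_R\to-\infty$ a.s.\ as $R\to\infty$. Hence
$P(r_n\ge R)\le P(Z_n\le-a)+P(\Lambda_R>-a)$. Letting first $R$ and then $a$ tend to infinity, we see
from Lemma \ref{compact} that $(\varphi^n,r_n)$ is tight in $K$.

\emph{The limit.} Collect the market data in $M:=(S,W,(Y_q)_{q\in\mathbb{Q}\cap[0,1]})$, a random element
of the Polish space $\mathcal{D}\times\mathbb{R}\times(\mathbb{R}^m)^{\mathbb{N}}$. By Prokhorov's
theorem, $(M,\varphi^n,r_n)$ converges in law along a subsequence. The first marginal of the limit
is $\Law(M)$. So Theorem \ref{transfer} gives a $K$-valued $(\varphi,r)=f(M,U)$ such that, along
this subsequence,
\begin{equation}\label{conv}
(M,\varphi^n,r_n)\to(M,\varphi,r)\quad\mbox{in law.}
\end{equation}
Let $\phi^\dagger$ be the rate \eqref{rate} of $\varphi$. Note that $\varphi_1=0$.

\emph{Non-anticipation.} Let $t$ be rational and let $s,u$ range over rationals. The families
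$(Y_s,\varphi^n_s)_{s\le t}$ and $(Y_u-Y_t)_{u\ge t}$ are independent, and they are continuous
functions of $(M,\varphi^n)$. Independence survives convergence in law, so it holds with $\varphi$ in
place of $\varphi^n$. By right-continuity of the paths, this is \eqref{na} at $t$. If $t$ is
irrational, it follows that $(Y_s,\varphi_s)_{s\le t}$ is independent of $(Y_{u\vee q}-Y_q)_{u\ge t}$
for each rational $q>t$, and we let $q\downarrow t$. Thus $\phi^\dagger\in\mathcal{N}$.

\emph{Optimality.} We have $Z_n=\Phi(S,\varphi^n)-W$ and $Z:=X_1(\phi^\dagger)-W=\Phi(S,\varphi)-W$. By
Lemma \ref{compact}, $u_+(Z^+)$ is an upper and $u_-(Z^-)$ a lower semicontinuous function of
$(M,\varphi,r)$. So \eqref{conv} and the portmanteau theorem give, for all $y$,
\begin{align*}
\limsup_nP(u_+(Z_n^+)\ge y)&\le P(u_+(Z^+)\ge y),\\
\liminf_nP(u_-(Z_n^-)\ge y)&\ge P(u_-(Z^-)>y).
\end{align*}
The last probability equals $P(u_-(Z^-)\ge y)$ for all but countably many $y$. Apply $w_\pm$ and
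integrate in $y$, using Fatou's lemma. For the gains, \eqref{bound} provides the integrable majorant
$w_+(P(u_+([B-W]^+)\ge y))$. We obtain
$$
\limsup_nV_+(Z_n^+)\le V_+(Z^+),\qquad V_-(Z^-)\le\liminf_nV_-(Z_n^-)\le C.
$$
Therefore $\phi^\dagger\in\mathcal{N}'$ and $V(Z)\ge\lim_nV(Z_n)$.
\end{proof}

\begin{remark}
{\rm Changing the probability space brings no improvement. A position satisfying \eqref{na} for a copy
of $Y$ on another space can be reproduced on $\Omega$, jointly with $Y$, by Theorem \ref{transfer}.
So Theorem \ref{main} also covers the generalized strategies of \cite[Section 5]{cr}, provided that
the independence in their definition is understood jointly, as in \eqref{na}.}
\end{remark}

\begin{remark}\label{gap}
{\rm The proof in \cite{cr} also writes the limit strategy as a function of $(Y,U)$. It argues that
the restriction of this strategy to $[0,t]$ is independent of the later increments of $Y$, and deduces
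$\mathcal{G}_t$-measurability from Lemma 6.1 there. That lemma requires the restriction to be
independent of those increments \emph{jointly with $U$} and the past of $Y$, which is not verified.
The difference matters: for Brownian $Y$ and $t<1$, the variable $\sgn(U-1/2)\sgn(Y_1-Y_t)$ is
independent of all of $Y$, but it is not $\mathcal{G}_t$-measurable.}
\end{remark}

\section{The formulation with initial randomization}\label{initial}

We now show that no other argument can close this gap.

\begin{theorem}\label{counter}
There is a model satisfying Assumptions \ref{info}, \ref{friction}, \ref{pref} and \eqref{extra} in
which $\mathcal{A}'\ne\emptyset$ and $\sup_{\phi\in\mathcal{A}'}V(X_1(\phi)-W)$ is finite but not
attained. In this model $\alpha=2$, $H\equiv1$, $w_\pm(p)=p$, $W$ is constant, and $S=Y$ moves only
by jumps at fixed dates.
\end{theorem}
\begin{proof}
The market offers a sequence of bets at dates $s_k\downarrow0$. Heavy-tailed jumps at intermediate
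dates $t_k$ force the investor to close the position between bets. An optimizer would have to choose
the direction of each bet from the outcome of the preceding one, and there is no first bet.

\emph{The model.} Let $U$ and $\zeta_k,N_k$, $k\ge1$, be independent, with $U$ uniform, $N_k$
symmetric and
\begin{equation}\label{zeta}
P(\zeta_k=2/3)=3/4,\quad P(\zeta_k=-2)=1/4,\qquad P(|N_k|>y)=y^{-4}\quad(y\ge1).
\end{equation}
For $k\ge0$ put $t_k:=2^{-k}$, $\kappa_k:=32^{-k^2}$ and $f_k(x):=x+2^{-k-1}|x|$. For $k\ge1$ put
$$
s_k:=\frac{t_k+t_{k-1}}2,\qquad\lambda_k:=\sqrt{2^{-k-2}\kappa_k},\qquad
d_k:=\frac{4^{-k}\kappa_k}{1-4^{-k-1}}\le\kappa_k.
$$
Define $W:=-\sum_{k\ge1}d_k$, $v:=2\sum_{k\ge1}d_k$ and
$$
S_t=Y_t:=\sum_{k\ge1}\Big(2^{-k}N_k1_{\{t\ge t_k\}}+\frac{2\kappa_k}{\lambda_k}\zeta_k1_{\{t\ge s_k\}}\Big).
$$
The sum of the absolute values of the jumps lies in $L^3$, so $Y$ is c\`adl\`ag, and it has
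independent increments. Its completed filtration is constant between jump dates, and it is trivial at
$0+$ by Kolmogorov's zero-one law. Hence it satisfies the usual conditions.

Take $\alpha=2$, $H\equiv1$, $w_\pm(p)=p$ and
$$
u_+(x):=3x/2,\qquad u_-(x):=x/2+((x-1)^+)^4\ge x^4/16-1.
$$
Condition \eqref{extra} holds with $\delta_1=4$, $\delta_2=1$ and $\beta=6/5$, for which
$\beta\alpha/(\alpha-\beta)=3$. The bound $B=\frac14\int_0^1S_t^2\,dt$ is integrable, so Assumption
\ref{pref} holds. Clearly $0\in\mathcal{A}'$. Finally, $V(Z)=Eu(Z)$ for an increasing function $u$
with $u\le f_0$ everywhere and $u=f_0$ on $[-1,\infty)$.

\emph{A discrete problem.} Let $\mathcal{K}_k$ be the completed $\sigma$-field generated by $U$, all
the $N_j$, and the $\zeta_j$ with $j>k$. A \emph{plan} is a sequence of $\mathcal{K}_k$-measurable
variables $\theta_k\in[-2,2]$, $k\ge1$. Given a plan, set
$$
x_k:=\sum_{j>k}\big(d_j+\kappa_j(2\theta_j\zeta_j-\theta_j^2)\big),\qquad k\ge0.
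$$
Then $x_k$ is $\mathcal{K}_k$-measurable and
\begin{equation}\label{small}
|x_k|\le13\sum_{j>k}\kappa_j\le26\kappa_{k+1}<2^{-k}\kappa_k\le1.
\end{equation}
As $\zeta_k$ is independent of $\mathcal{K}_k$, Lemma \ref{onestep} with $b=2^{-k}$ and
$\kappa=\kappa_k$ gives
\begin{equation}\label{step}
E[f_{k-1}(x_{k-1})\,|\,\mathcal{K}_k]\le f_k(x_k)+2d_k,\qquad k\ge1.
\end{equation}
Take expectations and sum. By \eqref{small}, $Ef_k(x_k)\to0$, so $Ef_0(x_0)\le v$. Equality would force
a.s.\ equality in \eqref{step} for every $k$. By Lemma \ref{onestep}, all the $x_k$ would then be
nonzero, with $\sgn x_{k-1}=\sgn\zeta_k\,\sgn x_k$. Lemma \ref{tsirelson} rules this out. Hence
\begin{equation}\label{strict}
Ef_0(x_0)<v\quad\mbox{for every plan.}
\end{equation}

\emph{The supremum is at least $v$.} For any rate with $\varphi_1=0$, Fubini's theorem gives
\begin{equation}\label{wealth}
X_1(\phi)=\sum_{k\ge1}\Big(2^{-k}N_k\varphi_{t_k}+\frac{2\kappa_k}{\lambda_k}\zeta_k\varphi_{s_k}\Big)-\|\phi\|_2^2.
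\end{equation}
If $\varphi_{t_k}=\varphi_{t_{k-1}}=0$ then, by the Cauchy--Schwarz inequality on each half of
$[t_k,t_{k-1}]$,
\begin{equation}\label{cost}
\int_{t_k}^{t_{k-1}}\phi_t^2\,dt\ge2^{k+2}\varphi_{s_k}^2=\kappa_k(\varphi_{s_k}/\lambda_k)^2,
\end{equation}
with equality when $\varphi$ is affine on both halves.

Fix $n$ and put $\theta_k:=0$ for $k>n$. For $k=n,\dots,1$ use Lemma \ref{onestep} to choose $\theta_k$,
as a function of $x_k$, so that \eqref{step} is an equality. Then $\theta_k$ depends only on
$\zeta_{k+1},\dots,\zeta_n$, so it is $\mathcal{F}_{t_k}$-measurable. Let $\varphi$ interpolate
linearly between the values $\varphi_{t_k}=0$ and $\varphi_{s_k}=\lambda_k\theta_k$. Its rate $\phi$
satisfies $X_1(\phi)-W=x_0\in[-1,1]$, by \eqref{wealth}, \eqref{cost} and \eqref{small}. Thus
$\phi\in\mathcal{A}'$ and
$$
V(X_1(\phi)-W)=Ef_0(x_0)=Ef_n(x_n)+2\sum_{k=1}^nd_k,
$$
which tends to $v$ as $n\to\infty$.

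\emph{No strategy achieves $v$.} Let $\phi\in\mathcal{A}'$ and $k\ge1$. Let $T_k$ be the sum of the
absolute values of all the jumps of $S$ except the one at $t_k$. Since $|\varphi_t|\le\|\phi\|_2$ and
$T_kr-r^2\le T_k^2/4$ for all $r$, \eqref{wealth} yields
$$
X_1(\phi)\le2^{-k}N_k\varphi_{t_k}+T_k^2/4.
$$
By continuity, $\varphi_{t_k}$ is determined by $U$ and the jumps strictly before $t_k$. So $N_k$ is
independent of $(\varphi_{t_k},T_k)$. Now $N_k$ is symmetric with infinite fourth moment, whence
$Eu_-([aN_k+c]^-)=\infty$ for all real $a\ne0$ and $c$. As $Eu_-([X_1(\phi)-W]^-)<\infty$, we conclude
that $\varphi_{t_k}=0$ a.s. Also $\varphi_{t_0}=\varphi_1=0$.

Again by continuity, $\vartheta_k:=\varphi_{s_k}/\lambda_k$ is $\mathcal{K}_k$-measurable. By
\eqref{wealth} and \eqref{cost},
$$
X_1(\phi)\le\sum_{k\ge1}\kappa_k(2\vartheta_k\zeta_k-\vartheta_k^2)
=\sum_{k\ge1}\kappa_k\big(\zeta_k^2-(\vartheta_k-\zeta_k)^2\big).
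$$
Replace $\vartheta_k$ by the nearest point $\theta_k$ of $[-2,2]$. Since $|\zeta_k|\le2$, this does not
decrease the right-hand side. We obtain a plan with $X_1(\phi)-W\le x_0$, and \eqref{strict} gives
$V(X_1(\phi)-W)\le Ef_0(x_0)<v$.
\end{proof}

In the example, information arrives infinitely often near time $0$. With compound Poisson noise it
arrives finitely often, and the original conclusion holds.

\begin{corollary}\label{poisson}
Under the hypotheses of Theorem \ref{main}, suppose that $Y$ is a compound Poisson process. Then
$\phi^\dagger$ can be chosen in $\mathcal{A}'$, so the supremum over $\mathcal{A}'$ is attained.
\end{corollary}
\begin{proof}
Apply Lemma \ref{kuhn} to the optimal position $\varphi$ and take the rate \eqref{rate} of the resulting
$\varphi'$. By Lemma \ref{compact}, the projection of $K$ on $C[0,1]$ is a Borel set, and $\Phi$ is a
Borel function on its product with $\mathcal{D}$. Since $S$ and $W$ are a.s.\ measurable functions of
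$Y$, the new rate lies in $\mathcal{A}'$ and has the same value.
\end{proof}

\begin{remark}
{\rm The example uses fixed times of discontinuity, which Assumption \ref{info} permits, here as in
\cite{cr}. We leave open whether the supremum over $\mathcal{A}'$ is attained for Brownian or general
L\'evy $Y$. We also do not claim that the two suprema in Theorem \ref{main} always coincide.}
\end{remark}

\section{Auxiliary results}\label{aux}

\begin{lemma}\label{onestep}
Let $\zeta$ have the law of $\zeta_k$ in \eqref{zeta}. Let $0<b\le1/2$, $\kappa>0$,
$d:=\kappa b^2/(1-b^2/4)$ and $|x|<\kappa b$. For $\theta\in\mathbb{R}$ put
$x':=x+d+\kappa(2\theta\zeta-\theta^2)$. Then
$$
E\big[x'+b|x'|\big]\le x+\tfrac b2|x|+2d.
$$
Equality holds for $\theta=\eta b/(1+\eta b/2)\in[-1,1]$, where $\eta=1$ if $x\ge0$ and $\eta=-1$
otherwise. Whenever equality holds, $x'\ne0$ a.s.\ and, if $x\neq0$, $\sgn x'=\sgn\zeta\,\sgn x$.
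\end{lemma}
\begin{proof}
With $\xi:=\sgn\zeta$ we have $E\zeta=0$, $E\xi=1/2$ and $E[\xi\zeta]=1$. As $\zeta$ takes two values,
the left-hand side is the maximum of $L(\epsilon):=E[(1+b\epsilon)x']$ over
$\epsilon\in\{1,-1,\xi,-\xi\}$. The maximizers are exactly those $\epsilon$ with $\epsilon x'=|x'|$.
Since $b|x|<\kappa b^2<d$,
$$
L(\pm1)=(1\pm b)(x+d-\kappa\theta^2)\le x+b|x|+\tfrac32d<x+\tfrac b2|x|+2d.
$$
For $\eta=\pm1$ put $z:=1+\eta b/2$. Then $\kappa b^2/z=(2-z)d$, and
$$
L(\eta\xi)=z(x+d)+\kappa(2\eta b\theta-z\theta^2)
=x+\tfrac b2\eta x+2d-\kappa z(\theta-\eta b/z)^2.
$$
This proves the inequality, and equality for the stated $\theta$. In any case of equality, every
maximizer has the form $\eta\xi$ with $\eta x=|x|$. If $x'$ vanished at one value of $\zeta$, changing
the sign of a maximizer at that value would give a constant maximizer, which is impossible. So
$x'\ne0$ and $\sgn x'=\eta\xi$.
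\end{proof}

The next lemma is the classical absence of strong solutions to Tsirelson's equation, see \cite{yy}.
We include the proof of the case we need.

\begin{lemma}\label{tsirelson}
Let $\xi_k$, $k\ge1$, be i.i.d.\ signs with mean $1/2$, independent of a $\sigma$-field $\mathcal{E}$.
There are no $\{-1,1\}$-valued variables $\eta_k$, $k\ge0$, such that each $\eta_k$ is measurable for
the completion of $\mathcal{E}\vee\sigma(\xi_j,\,j>k)$ and $\eta_{k-1}=\xi_k\eta_k$ a.s.\ for all $k\ge1$.
\end{lemma}
\begin{proof}
Suppose there are, so that $\eta_0=\xi_1\cdots\xi_k\eta_k$. Let
$A\in\mathcal{E}\vee\sigma(\xi_1,\dots,\xi_n)$ and $k>n$. The signs $\xi_{n+1},\dots,\xi_k$ are
independent of $(1_A,\xi_1,\dots,\xi_n,\eta_k)$, hence $|E[1_A\eta_0]|\le2^{n-k}$. Letting
$k\to\infty$ gives $E[1_A\eta_0]=0$. These events $A$ form an algebra that generates
$\mathcal{E}\vee\sigma(\xi_j,\,j\ge1)$. So $\eta_0=0$ a.s., a contradiction.
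\end{proof}

The last lemma follows the idea of Kuhn's theorem on mixed and behaviour strategies: a new
continuation is drawn each time information arrives. Compare the discrete-time results of \cite{bl}.

\begin{lemma}\label{kuhn}
Let Assumption \ref{info} hold with $Y$ compound Poisson, and let $\varphi$ be a continuous process
satisfying \eqref{na}. Then there is a continuous $(\mathcal{G}_t)$-adapted $\varphi'$ with
$\Law(Y,\varphi')=\Law(Y,\varphi)$.
\end{lemma}
\begin{proof}
Write $y^t$ for a path $y$ stopped at $t$. Let $\tau_0:=0$, let $\tau_i$ be the $i$th jump time of $Y$
(or $1$ if there is none), and set $Y^{(i)}:=Y^{\tau_i}$. If $\lambda$ is the jump intensity then
$P(Y=Y^{(i)}\,|\,Y^{(i)})\ge e^{-\lambda}$, so $\Law(Y^{(i)})\ll\Law(Y)$.

Let $\nu_y$ be the conditional law of $\varphi$ given $Y=y$, and let $\nu_y^t$ be its image under
$x\mapsto x^t$. By \eqref{na}, for each $t$ the measure $\nu_y^t$ equals a function of $y^t$ for
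$\Law(Y)$-a.e.\ $y$. The paths $Y^{(i)}$ and $Y^{(i+1)}$ agree before $\tau_{i+1}$. Hence, almost surely,
\begin{equation}\label{consistent}
\nu^t_{Y^{(i)}}=\nu^t_{Y^{(i+1)}}
\end{equation}
for all rational $t<\tau_{i+1}$. These measures live on continuous paths, so \eqref{consistent} also
holds for $t=\tau_{i+1}$.

Split $U$ into independent uniform variables $U_0,U_1,\dots$ We construct continuous paths $x_i$, each
a measurable function of $(Y^{(i)},U_0,\dots,U_i)$, whose conditional law given $Y^{(i)}$, and hence
given $Y$, is $\nu_{Y^{(i)}}$. Theorem \ref{transfer} provides $x_0$. Suppose that $x_i$ is constructed.
On an extension of the space let $\tilde x$ have conditional law $\nu_{Y^{(i+1)}}$ given $Y$. By
\eqref{consistent}, the pairs $(Y^{(i+1)},x_i^{\tau_{i+1}})$ and $(Y^{(i+1)},\tilde x^{\tau_{i+1}})$ have
the same law. Apply Theorem \ref{transfer} to these pairs, with $\tilde\eta=\tilde x$ and the uniform
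variable $U_{i+1}$. This yields $x_{i+1}$, and $x_{i+1}=x_i$ on $[0,\tau_{i+1}]$ a.s.

Define $\varphi':=x_i$ on $[\tau_i,\tau_{i+1}]$. On $\{\tau_i\le t<\tau_{i+1}\}$ we have $Y^{(i)}=Y^t$, so
$\varphi'$ is $(\mathcal{G}_t)$-adapted. On $\{\tau_i=1\}\in\sigma(Y)$ we have $Y^{(i)}=Y$ and
$\varphi'=x_i$. These events increase to a set of probability one, so the conditional law of $\varphi'$
given $Y$ is $\nu_Y$.
\end{proof}

\end{document}
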